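# Jamming in Layered Fixed-Rate Systems with Average Power Constraints: Fast Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amariucai and Wei studied a jammed fast fading link on which each frame is either decoded or lost. We keep their source rate, secret codebook and average power constraints, but let a frame carry several packets and count lost bits. The number of packets is arbitrary, and stays fixed as the frame length grows. We first let all parties have channel state information (CSI), and find the value of the game and explicit strategies for every positive fading gain of finite mean. We then solve the game with CSI at the receiver only, under a hazard rate condition that covers Rayleigh, Nakagami and log-normal fading. Both converses allow arbitrary codebooks. Under the same condition, CSI feedback is strictly beneficial although the jammer intercepts it. The benefit persists as the thermal noise vanishes, where it disappears for one packet, and it is unbounded over log-normal laws. Finally, when the source rate is not binding and the log-gain is integrable, the high-power loss with $L$ packets is asymptotic to the $(L+1)$-fold iterated logarithm of the power.

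**Keywords:** Fast fading, jamming, zero-sum game, superposition coding, outage, CSI feedback.

## I. Introduction

A jammer with an average power constraint can save energy on some frames and overwhelm others. Hughes and Narayan [3] reduced this problem, without fading, to a game of Bell and Cover [2]. Amariucai and Wei [1] solved the fast fading version, and concluded from their numerical results that CSI feedback is worth very little.

The motivation in [1] is a fixed-rate stream that tolerates losses. Such a stream can also use part of a frame. What fraction of its *bits* must be lost, and is feedback still of little use when bits are counted?

The natural tool is the broadcast approach of Cover [6] and of Shamai and Steiner [7], surveyed in [8]. There the law of the channel state is given. Here an opponent chooses it, and may correlate it with the fading. The closest jamming work is that of Firouzbakht, Noubir and Salehi [4], who solve a non-fading game in which the transmitter draws a single rate at random. They have also considered superposition coding against a jammer [5], in a paper we were unable to consult. We therefore do not claim the idea of using layers against a jammer. To our knowledge, the fading games below have not been solved.

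Throughout the paper, a frame consists of $n$ uses of the channel
$$Y_t=\sqrt{h_t}\,X_t+S_t+N_t .$$
The gains $h_t>0$ are i.i.d. with $\mathbf Eh<\infty$, and are known to the receiver. The $N_t$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2>0$. Rates are in nats, and
$$f(s)=\mathbf E\log(1+hs).$$

A frame carries independent packets $W=(W_1,\dots,W_L)$, where $W_l$ is uniform on $\lceil e^{nR_l}\rceil$ values and $\sum_l R_l\le R$. The terminals share an unlimited secret key $K$, and $X$ is a function of $(K,W)$. The jamming vector $S$ is an arbitrary function of the jammer's independent randomness. When CSI is available to all parties, $X$ and $S$ may also depend on $h^n$. The power constraints are
$$\mathbf E\|X\|^2\le n\mathcal P,\qquad \mathbf E\|S\|^2\le n\mathcal J,$$
where $\mathcal P,\mathcal J,R>0$. The pay-off is the throughput
$$T=\sum_l R_l\Pr(\widehat W_l=W_l).$$
The lost fraction of the stream, including unsent bits, is $1-T/R$. For one packet of rate $R$, this is the frame error probability modeled by outage in [1].

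Let $V_L$ be the supremum of $\liminf_n\inf_S T$ over the rates and over sequences of $L$-packet codes, and let $V=\sup_LV_L$. The superscripts "all" and "rx" indicate who has CSI.

We call the fading **regular** if $h$ has a positive density $\varphi$ on $(0,\infty)$ and $z\varphi(z)/\Pr(h>z)$ is nondecreasing. This holds for Rayleigh, Nakagami, Weibull and log-normal fading, since in each case $\log h$ has a log-concave density.

Our results are the following.

- With CSI at all parties, we find $V^{\rm all}$ for every fading law in the model. In particular,
$$\lim_{\sigma^2\to0}V^{\rm all}=\int_0^1\min\{R,\;f(u\mathcal P/\mathcal J)\}\,du .$$
- For regular fading, we find $V^{\rm rx}$ in terms of one scalar differential equation.
- For regular fading, $V^{\rm all}>V^{\rm rx}$, and the difference stays bounded away from zero as $\sigma^2\to0$. It is unbounded over log-normal laws at large powers and rates.
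- If $\mathbf E|\log h|<\infty$ and $R\ge\log\mathcal P$, then one, two, three, … packets fall short of $\log\mathcal P$ by asymptotically $\log\log\mathcal P$, $\log\log\log\mathcal P$, $\log\log\log\log\mathcal P$, … as $\mathcal P\to\infty$.

Regularity is needed only in a converse. Without feedback, a randomizing jammer creates a fading broadcast channel with CSI at the receivers only [10]. For such channels Gaussian inputs can be suboptimal, even in the degraded case [11].

Section II constructs the basic strategies. Sections III and IV solve the two games and compare them. Section V limits the number of packets, and Section VI concludes. The longer proofs are in the appendices.

## II. Strategies for the Layered Game

### A. Power Allocation within a Frame

The transmitter superposes Gaussian layers. Layer $l$ has power $q_l-q_{l-1}$ and is designed to survive a total noise level $x_l$. The following lemma is proved in Appendix A.

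**Lemma 1.** *Let $\sigma^2\le x_1\le\dots\le x_L$ and $0=q_0<\dots<q_L$, and put $c_l=f(q_l/x_l)-f(q_{l-1}/x_l)$. If $R_l<c_l$ for all $l$, there are codes of power $q_L$, using no transmitter CSI, such that*
$$\Pr\big(\widehat W_l\ne W_l,\ \ \sigma^2+\|S\|^2/n\le x_l\big)\to0$$
*uniformly over jammers without CSI. If $R_l<c_l-1$ for all $l$, the same holds for jammers with CSI.*

As in [2]–[4], we aim for a pay-off that is affine in the jamming power. Layers achieve this within every frame. For a slope $\beta>0$, define $x(q)$ by
$$\frac{dx}{dq}=\frac1\beta\,\mathbf E\frac{h}{x+hq},\qquad x(0)=\sigma^2. \tag{1}$$
The right side is positive, bounded and Lipschitz in $x\ge\sigma^2$, so the solution is unique and increasing. Denote its inverse by $q(x)$. For a power $p$, put
$$\bar x=x(p),\qquad r_\beta(p)=\beta(\bar x-\sigma^2).$$

**Proposition 1.** *For $p,\varepsilon>0$ there are codes with a fixed number of packets, power $p$, total rate at most $r_\beta(p)$ and no transmitter CSI, such that for all large $n$ and every deterministic $S$,*
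$$T\ge r_\beta(p)-\beta\|S\|^2/n-\varepsilon .$$

*Proof.* Write $r=r_\beta(p)$. Take $x_l=\sigma^2+lr/(\beta L)$ and $q_l=q(x_l)$. By (1),
$$c_l=\int_{q_{l-1}}^{q_l}\mathbf E\frac{h}{x_l+hq}\,dq\ \ge\ \frac{x_{l-1}}{x_l}\cdot\frac rL .$$
Given $\delta>0$, Lemma 1 therefore allows $R_l=(1-\delta)r/L$ once $L$ is large. At most $\beta L\|S\|^2/(nr)$ of the thresholds $x_1,\dots,x_L$ are exceeded. Hence $T\ge(1-\delta)(r-\beta\|S\|^2/n)-o(1)$, uniformly in $S$. ∎

### B. Power Allocation between Frames

A **graded jammer** draws $U$ uniformly from $[0,1]$, once per frame. It then sends independent complex Gaussian symbols that raise the total noise variance to $\xi(h_t,U)$. We require $\xi(h,u)$ to be nondecreasing in $u$, with $\mathbf E\,\xi(h,1)<\infty$. Without CSI, $\xi$ does not depend on $h$.

A **chain** consists of a scalar input $X$ and variables $Q_1,\dots,Q_m$, each a function of the preceding one. Let $Q_{m+1}$ be constant, and define
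$$\Lambda=\sum_{i=1}^m\frac im\,I\big(Q_i;\sqrt hX+Z_i\mid Q_{i+1},h\big), \tag{2}$$
where $Z_i$ is $\mathcal{CN}(0,\xi(h,i/m))$ given $(h,X,Q_1)$.

**Proposition 2.** *Against a graded jammer, every code sequence with a fixed number of packets satisfies $\limsup_nT\le\sup\Lambda$. The supremum is over all $m$ and all chains with $\mathbf E|X|^2\le\mathcal P$. With CSI at the receiver only, it may be restricted to chains independent of $h$.*

The proof is in Appendix B. We next construct the jammer that matches (1). Put
$$s(x)=\frac{q(x)}x,\qquad \theta(s)=\frac{\mathbf E[h/(1+hs)^2]}{\mathbf E[h/(1+hs)]},$$
and let the total noise level have the distribution function
$$F(x)=\exp\Big(-\int_x^{\bar x}\frac{\theta(s(y))}{y}\,dy\Big),\qquad \sigma^2\le x\le\bar x. \tag{3}$$
The atom at $\sigma^2$ represents unjammed frames. The mean jamming power is
$$J_\beta(p)=\int_{\sigma^2}^{\bar x}(1-F)\,dx\le r_\beta(p)/\beta.$$

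**Proposition 3.** *Let $h$ be constant or regular, let $p\ge0$, and let $\xi$ be the quantile function of (3). Every chain of finite power that is independent of $h$ satisfies*
$$\Lambda\le r_\beta(p)-\beta J_\beta(p)+f(\mathbf E|X|^2/\bar x)-f(p/\bar x).$$

The proof is in Appendix C.

### C. Matching the Two Strategies

**Lemma 2.** *Let $\bar r(\beta)$ and $\bar J(\beta)$ be continuous on $(0,\infty)$, with $\bar r$ bounded and $0\le\bar J\le\bar r/\beta$. Assume that $\bar r\to0$ and $\bar r/\beta\to\infty$ as $\beta\to0$. Assume also that for each $\beta$:*

*(a) for every $j$, the transmitter can guarantee, up to any $\varepsilon>0$, the throughput $\min\{R,\bar r(\beta)\}-\beta j$ against all jammers of mean power at most $j$;*

*(b) some jammer of mean power $\bar J(\beta)$ holds every code sequence to $\bar r(\beta)-\beta\bar J(\beta)$.*

*Then*
$$V=\max_{\beta>0}\big[\min\{R,\bar r(\beta)\}-\beta\mathcal J\big].$$
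*A maximizer is $\beta^*=\max\{\beta:\bar r(\beta)\le R,\ \bar J(\beta)\ge\mathcal J\}$. An optimal jammer uses strategy (b) at $\beta^*$ with probability $\mathcal J/\bar J(\beta^*)$, and is silent otherwise.*

*Proof.* The lower bound is (a).

Play (a) at a small fixed $\beta'$ against (b) at $\beta$. This gives $\bar r(\beta')-\beta'\bar J(\beta)\le\bar r(\beta)$, so $\liminf_{\beta\to0}\bar J(\beta)\ge\bar r(\beta')/\beta'$. Hence $\bar J\to\infty$ as $\beta\to0$. Also $\bar J\to0$ as $\beta\to\infty$. Thus $\beta^*$ exists, and one of its two constraints is tight.

If $\bar J(\beta^*)=\mathcal J$, the upper bound is (b). Otherwise $\bar r(\beta^*)=R$. With $k=\mathcal J/\bar J(\beta^*)$, the stated jammer holds the throughput to
$$(1-k)R+k\big(R-\beta^*\bar J(\beta^*)\big)=R-\beta^*\mathcal J.\qquad∎$$

## III. CSI Available to All Parties: The Layered Game

### A. Solution of the Game

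The transmitter uses a separate stack of layers in each fading state, as is done for fading broadcast channels with CSI [9]. All stacks have the same slope $\beta$, so the jammer cannot profit by moving energy from one stack to another.

**Theorem 1.** *For every fading law in the model,*
$$V^{\rm all}=\max_{r(\cdot)}\left\{\mathbf E\,r(h)-\mathcal J\,\frac{\mathbf E\big[(e^{r(h)}-1-r(h))/h\big]}{\mathcal P-\sigma^2\,\mathbf E\big[(e^{r(h)}-1)/h\big]}\right\}, \tag{4}$$
*where $r\ge0$, $\mathbf E\,r(h)\le R$, and the denominator is positive. For suitable $\beta,\mu>0$, the maximum is attained by*
$$r(h)=\Big[\log\frac{1+\mu h}{1+\beta\sigma^2}\Big]_+ . \tag{5}$$
*An optimal jammer is active on a frame with the probability given in Lemma 2. When active, it draws one uniform $U\in[0,1]$ and sends Gaussian noise of power*
$$J(h,U)=\frac1\beta\Big[r(h)-\log\big(1+(1-U)\mu h\big)\Big]_+ . \tag{6}$$

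*Proof.* Put $a=1+\beta\sigma^2$. For a constant gain $h$, equations (1) and (3) give
$$x+hq(x)=\frac{ae^{\beta(x-\sigma^2)}-1}{\beta},\qquad F(x)=\frac{a-e^{-\beta(x-\sigma^2)}}{a-e^{-r}}, \tag{7}$$
where $r$ is the total rate of the stack. The power of the stack is therefore
$$P(h)=\frac{\sigma^2(e^r-1)}h+\frac{e^r-1-r}{\beta h}. \tag{8}$$

*The transmitter.* Take any $r(\cdot)$ and $\beta$ with $\mathbf E\,r(h)\le R$ and $\mathbf EP(h)\le\mathcal P$. Choose finitely many disjoint sets of states $\mathscr H_k$, and constants $\eta_k,r_k$, such that
$$\eta_k\le h\le(1+\varepsilon)\eta_k,\qquad (1+\varepsilon)r_k\le r(h)\qquad\text{on }\mathscr H_k.$$
For small $\varepsilon$, this can be done with $\sum_kr_k\Pr(\mathscr H_k)$ arbitrarily close to $\mathbf E\,r(h)$.

On the first $\lfloor(1-\varepsilon)n\Pr(\mathscr H_k)\rfloor$ visits to $\mathscr H_k$, attenuate the input so that the gain equals $\eta_k$, and use Proposition 1 with rate $r_k$. There are enough visits with probability tending to one. The power constraint holds because (8) is convex in $r$ and vanishes at zero.

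Condition on $(h^n,S)$ and add the guarantees of Proposition 1. Up to an arbitrarily small error,
$$T\ge\mathbf E\,r(h)-\beta\,\mathbf E\|S\|^2/n. \tag{9}$$
Solving $\mathbf EP(h)=\mathcal P$ for $\beta$ shows that $V^{\rm all}$ is at least the expression in (4).

*The jammer.* Fix $\beta$ and use (5). By (7), $\bar x(h)+hP(h)=\mu h/\beta$ where $r(h)>0$. Elsewhere $P(h)=0$ and $\mu h\le\beta\sigma^2$. Hence
$$\frac h{\bar x(h)+hP(h)}\le\frac\beta\mu,\quad\text{with equality where }P(h)>0. \tag{10}$$
In particular $P(h)\le\mu/\beta$. Thus $\mathbf EP(h)$ is continuous in $(\beta,\mu)$. It increases from $0$ to $\infty$ with $\mu$, strictly once it is positive. So $\mathbf EP(h)=\mathcal P$ defines a continuous function $\mu(\beta)$.

The quantile function of $F$ in (7) is $\sigma^2+J(h,u)$. Put $\bar r=\mathbf E\,r(h)$ and $\bar J=\mathbf EJ(h,U)$. Given a chain of power at most $\mathcal P$, write $p(h)=\mathbf E[|X|^2\mid h]$ and apply Proposition 3 conditionally on $h$. By $\log z\le z-1$ and (10),
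$$\Lambda-(\bar r-\beta\bar J)\le\mathbf E\log\frac{\bar x(h)+hp(h)}{\bar x(h)+hP(h)}\le\frac\beta\mu\,\mathbf E[p(h)-P(h)]\le0 .$$
Proposition 2 now gives condition (b) of Lemma 2. Condition (a) is (9), with $r(\cdot)$ scaled down if $\bar r>R$.

*The limits.* From (8) and the Cauchy–Schwarz inequality,
$$\bar r\le\min\{\sigma^{-1},\sqrt{2\beta}\}\sqrt{\mathcal P\,\mathbf Eh}.$$
The left side of (10) is the reciprocal of the derivative of (8) in $r$. By convexity, (5) therefore maximizes $\mathbf E\,r(h)$ subject to $\mathbf EP(h)\le\mathcal P$. For fixed $y,\eta>0$, the competitor $\beta y\mathbf 1\{h\ge\eta\}$ needs vanishing power as $\beta\to0$. Hence $\bar r/\beta\to\infty$.

Lemma 2 applies, and its value at $\beta^*$ is the expression in (4) evaluated at (5). ∎

Unlike the transmitter of [1], this transmitter does not randomize its power level between frames.

### B. The Interference-Limited Case

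Define
$$B(\tau)=\int_0^\tau f^{-1}(z)\,dz,\qquad \Psi(s)=\int_0^1\min\{R,f(us)\}\,du .$$

**Corollary 1.** *We have*
$$\Psi\Big(\frac{\mathcal P}{\mathcal J+\sigma^2}\Big)\le V^{\rm all}\le\Psi\Big(\frac{\mathcal P}{\mathcal J}\Big),\qquad\text{and}\qquad \Psi(s)\ge\min\{R,f(s)\}-1 .$$

*Proof.* Take $r(h)=\log(1+\zeta h)$, with mean $\tau=f(\zeta)\le R$. Differentiation in $\zeta$ shows that the numerator in (4) equals $B(\tau)$. Thus
$$V^{\rm all}\ge\tau-\frac{\mathcal JB(\tau)}{\mathcal P-\sigma^2\zeta}\qquad\text{if }\sigma^2\zeta<\mathcal P. \tag{11}$$
Also,
$$\Psi(s)=\int_0^R\big[1-f^{-1}(z)/s\big]_+dz=\max_{0\le\tau\le R}\big[\tau-B(\tau)/s\big],$$
and the maximizer has $\zeta\le s$. For $s=\mathcal P/(\mathcal J+\sigma^2)$, the denominator in (11) is then at least $\mathcal Js$. This proves the lower bound.

The same $r(h)$ minimizes $(e^r-1-r)/h-\zeta r$ pointwise. It therefore minimizes the numerator in (4) for a given mean. Replacing the denominator by $\mathcal P$ proves the upper bound. The last claim follows from $f(us)\ge f(s)+\log u$. ∎

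For comparison, set $\sigma^2=0$ in [1]. The required transmitter power becomes $f^{-1}(R)$ times the jamming power, with or without feedback. When $R\le f(\mathcal P/\mathcal J)$, the equilibrium outage probability is $\mathcal Jf^{-1}(R)/(2\mathcal P)$.

With layers, the limiting lost fraction is $\mathcal JB(R)/(\mathcal PR)$. Since $B(R)\le\min\{1,R/2\}f^{-1}(R)$, the loss is divided by at least $\max\{1,R/2\}$. For $h\equiv1$, $R=6$ and $\mathcal P/\mathcal J=e^6-1$, it falls from $0.5$ to about $0.164$.

## IV. CSI Available to the Receiver Only: The Layered Game

### A. Solution of the Game

**Theorem 2.** *For regular fading,*
$$V^{\rm rx}=\max_{\beta>0}\big[\min\{R,r_\beta(\mathcal P)\}-\beta\mathcal J\big]>0 .$$
*An optimal jammer uses (3) with $p=\mathcal P$, with the slope and activity probability of Lemma 2.*

*Proof.* Put $\bar r=r_\beta(\mathcal P)$ and $\bar J=J_\beta(\mathcal P)$. Both are continuous, because the solution of (1) depends continuously on $\beta$. Proposition 1, with reduced power if $\bar r>R$, gives condition (a) of Lemma 2. Propositions 2 and 3 give (b).

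Integrating (1) yields
$$\mathcal P\,\mathbf E\frac h{\bar x+h\mathcal P}\le\bar r\le f(\mathcal P/\sigma^2).$$
Moreover $x\,dx/dq\le\mathbf Eh/\beta$, so $\bar r\le\sqrt{2\beta\mathcal P\,\mathbf Eh}$. Thus $\bar r\to0$ as $\beta\to0$. The left inequality then forces $\bar x\to\infty$, that is, $\bar r/\beta\to\infty$. So Lemma 2 applies, and the value is positive. ∎

### B. The Value of Feedback

Feedback informs both players, so it is not clear in advance whom it helps.

**Theorem 3.** *(I) For each regular fading law there is a strictly increasing function $D$, with $D(0)=0$ and depending only on that law, such that*
$$V^{\rm all}-V^{\rm rx}\ge\frac{\mathcal J}{\mathcal P}\,D(V^{\rm rx})>0 .$$
*In particular, the difference stays bounded away from zero as $\sigma^2\to0$ with the other parameters fixed.*

*(II) For every $A>0$ there are a log-normal fading law and a ratio $\mathcal P/\mathcal J$ such that $V^{\rm all}-V^{\rm rx}\ge A$ for all $\sigma^2\le\mathcal J$ and all $R\ge f(\mathcal P/\mathcal J)$.*

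The proof is in Appendix D. In [1], feedback is used only for power control, which the jammer neutralizes when $\sigma^2=0$. Here it also lets the transmitter fit the division of power among the layers to the fading state.

## V. A Limited Number of Packets

**Theorem 4.** *Assume $\mathbf E|\log h|<\infty$, and fix $L$, $\mathcal J$ and $\sigma^2$. Let $\mathcal P\to\infty$ with $R\ge\log\mathcal P$. In both CSI scenarios,*
$$V_L=\log\mathcal P-(1+o(1))\underbrace{\log\log\cdots\log}_{L+1}\mathcal P .$$

The proof, in Appendix E, does not need regularity. Each added packet replaces the loss by its logarithm, to first order. No fixed number of packets attains the bounded loss of Corollary 1.

## VI. Conclusions

When bits are counted, layers take over the role that power randomization plays in [1]. We solved the resulting game with public CSI for all positive gains of finite mean, and with receiver CSI for regular fading. For regular fading, public feedback always helps the layered transmitter.

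For other fading laws, the formula of Theorem 2 is proved only as a lower bound. We do not know whether public feedback can be harmful for such laws.

## Appendix A. Proof of Lemma 1

The key selects independent codebooks, with i.i.d. $\mathcal{CN}(0,q_l-q_{l-1})$ entries for layer $l$. The transmitter adds the codewords. The receiver decodes and subtracts them in the order $L,\dots,1$.

By the union bound, it suffices to treat layer $l$ with the higher layers correctly removed and with $\sigma^2+\|S\|^2/n\le x_l$. We use a Gaussian decoding metric, as in [14], modified to resist impulsive jamming.

Let $y_t$ be the residual output and $g_v$ the $\mathcal{CN}(0,v)$ density. Put $a_t=x_l+h_tq_{l-1}$ and $b_t=x_l+h_tq_l$. For a candidate symbol $u$, define
$$i_t(u)=\log\frac{g_{a_t}(y_t-\sqrt{h_t}u)}{g_{b_t}(y_t)},\qquad d_t(u)=\log\big(\delta+(1-\delta)e^{i_t(u)}\big).$$
The decoder looks for a unique codeword with $\sum_td_t>n(R_l+\delta)$.

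For a wrong codeword, the $e^{d_t}$ are independent with mean one given $(y^n,h^n)$. By Markov's inequality, the probability that any wrong codeword passes is $O(e^{-n\delta})$.

For the true codeword, with $\kappa_t=1/a_t-1/b_t\in[0,1/x_l]$,
$$\mathbf E[i_t\mid h^n,S]=\log(b_t/a_t)+\kappa_t\,(x_l-\sigma^2-|S_t|^2), \tag{12}$$
and the conditional variance is $O(1+|S_t|^4)$. The variables $\log(b_t/a_t)$ are i.i.d. with mean $c_l$ and finite variance.

Only $O(\sqrt n)$ indices have $|S_t|^2>\sqrt n$. On these we use $d_t\ge\log\delta$. On the others we use $d_t\ge i_t+\log(1-\delta)$, and there $\sum|S_t|^4=O(n^{3/2})$.

If $S$ is independent of $h^n$, condition on $S$. Since $\mathbf E\kappa_t$ does not depend on $t$, (12) shows that the sum of the retained $i_t$ has mean at least $nc_l-O(\sqrt n)$. Its variance is $O(n^{3/2})$. For small $\delta$, Chebyshev's inequality shows that the true codeword passes with probability tending to one.

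If $S$ depends on $h^n$, condition on both. The last terms in (12) sum to at least $-\|S\|^2/x_l\ge-n$. By Cauchy–Schwarz, omitting any $O(\sqrt n)$ terms changes $\sum_t\log(b_t/a_t)$ by $o(n)$ in probability. The same argument then works with $c_l-1$ in place of $c_l$. ∎

## Appendix B. Proof of Proposition 2

### A. The Packets That a Code Delivers

An arbitrary code may protect different packets for different keys and messages. We show that it nevertheless has a nested structure. Variance bounds on information densities are used for a related purpose in [15].

Fix noise profiles $\sigma^2\le\xi_1(h)\le\dots\le\xi_m(h)$ of finite mean. Couple the corresponding outputs $Y_1^n,\dots,Y_m^n$ by successively adding independent Gaussian noise, and put $O_i=(h^n,Y_i^n)$. Let $\Theta=(K,h^n)$ when all parties have CSI, and $\Theta=K$ otherwise. Write $R(A)=\sum_{l\in A}R_l$.

**Lemma 3.** *There is a function $\Pi$ of $(\Theta,W)$, with at most $2^{Lm}$ values, that determines sets $A_1\supseteq\dots\supseteq A_m$ with the following properties. Put $\Omega_i=(\Pi,(W_l)_{l\in A_i})$. Then:*

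*(a) every decoder at level $i$ has throughput at most $\mathbf ER(A_i)+o(1)$;*

*(b) $H(\Omega_i\mid O_i,\Theta)=o(n)$;*

*(c) given $\Theta$, each value of $\Omega_i$ has probability at most $e^{-nR(A_i)}$.*

*Proof.* Put $\iota_{li}=-\log P(W_l\mid O_i,\Theta)$ and $\bar\iota_{li}=\mathbf E[\iota_{li}\mid\Theta,W]$. We first show that
$$\mathbf E(\iota_{li}-\bar\iota_{li})^2=O(n). \tag{13}$$
Drop the indices $l,i$. Given $(\Theta,W)$, the pairs $(h_t,Y_t)$ are independent. The Efron–Stein inequality [17, Thm. 3.1] bounds the left side of (13) by $\sum_t\mathbf E(\iota-\iota^{(t)})^2$, for any square-integrable $\iota^{(t)}$ that omits the $t$-th pair. Define $\iota^{(t)}$ by deleting that pair from $O$.

Given $\Theta$, the gain $h_t$ is independent of $W$ and of the other pairs $O_{-t}$. Bayes' rule therefore gives
$$\iota^{(t)}-\iota=\log p(Y_t\mid W_l,O_{-t},h_t,\Theta)-\log p(Y_t\mid O_{-t},h_t,\Theta).$$
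Let $p$ be either of these densities. The thermal noise ensures $p\le1/(\pi\sigma^2)$. For the probability density $p_0(y)=\pi^{-1}(1+|y|^2)^{-2}$, we have $\mathbf E[p_0(Y_t)/p]\le1$. Hence $\Pr(\log(p_0/p)>z)\le e^{-z}$, and
$$\mathbf E(\log p)^2=O\big(1+\mathbf E\log^2(1+|Y_t|^2)\big)=O(1+\mathbf E|X_t|^2).$$
The last step uses $\log^2(1+z)\le z$ and $1+|Y_t|^2\le2(1+h_t)(1+|X_t|^2)(1+|Z_t|^2)$, where $Z_t$ is the total noise. Summing over $t$ proves (13).

Let $\Pi$ be the table of bits $\mathbf 1\{\bar\iota_{li}\le2n^{2/3}\}$. Put $l$ in $A_i$ if bit $(l,k)$ equals one for some $k\ge i$.

For any decoder, $\Pr(\widehat W_l=W_l,\ \iota_{li}>n^{2/3})\le e^{-n^{2/3}}$. By (13), $\Pr(l\notin A_i,\ \iota_{li}\le n^{2/3})=O(n^{-1/3})$. These bounds prove (a).

Let $W_{lk}$ equal $W_l$ when bit $(l,k)$ is one, and a blank symbol otherwise. Bound its entropy by its cross-entropy with the law that gives mass $1/2$ to the blank and $P(w\mid O_k,\Theta)/2$ to $w$. This yields
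$$H(W_{lk}\mid O_k,\Theta)\le\log2+\mathbf E\big[\iota_{lk}\mathbf 1\{\bar\iota_{lk}\le2n^{2/3}\}\big]\le\log2+2n^{2/3}.$$
For $i\le k$, degradedness lets us replace $O_k$ by $O_i$. Since $\Omega_i$ is determined by $\Pi$ and these $W_{lk}$, we obtain (b).

Finally, (c) holds because $W$ is uniform and independent of $\Theta$. ∎

### B. Reduction to One Channel Use

Let $T^*(u)$ be the throughput of the best decoder given $U=u$. It is nonincreasing and at most $R$. Apply Lemma 3 with $\xi_i(h)=\xi(h,i/m)$, and let $\Omega_{m+1}$ be constant. Then
$$\begin{aligned}
T&\le\frac Rm+\frac1m\sum_iT^*(i/m)\le\frac Rm+\frac1{nm}\sum_iH(\Omega_i\mid\Theta)+o(1)\\
&=\frac Rm+\frac1n\sum_i\frac im\,H(\Omega_i\mid\Omega_{i+1},\Theta)+o(1)\\
&\le\frac Rm+\frac1n\sum_i\frac im\,I(\Omega_i;Y_i^n\mid\Omega_{i+1},K,h^n)+o(1).
\end{aligned}$$

Following Gallager's converse [16], put
$$Q_{i,t}=(t,K,h_{-t},\Omega_i,Y_i^{t-1},\dots,Y_m^{t-1}),$$
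with $Q_{m+1,t}$ constant. Expand each mutual information over $t$. Given $(Y_i^{t-1},h^n)$, the more degraded past outputs add only independent noise, so they may be included in the conditioning. Dropping conditioning from the first of the two entropies then gives
$$I(\Omega_i;Y_{i,t}\mid\Omega_{i+1},K,h^n,Y_i^{t-1})\le I(Q_{i,t};Y_{i,t}\mid Q_{i+1,t},h_t).$$

A uniformly random $t$ produces a chain of power at most $\mathcal P$. Without transmitter CSI, this chain is independent of $h_t$. Hence $T\le R/m+\sup\Lambda+o(1)$. Let $n\to\infty$ and then $m\to\infty$. ∎

## Appendix C. Proof of Proposition 3

Let $(X,Q)$ be independent of $h$, with $X$ of finite power, and let $Z\sim\mathcal{CN}(0,1)$ be independent noise. Let $e(z)$ be the minimum mean-square error in estimating $X$ from $(Q,\sqrt zX+Z)$. The I-MMSE identity [12] states that $I(X;\sqrt zX+Z\mid Q)=\int_0^ze$. Therefore
$$G(x):=I(X;\sqrt hX+\sqrt xZ\mid Q,h)=\mathbf E\int_0^{h/x}e(z)\,dz .$$

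The next lemma rests on the single-crossing property of Guo, Wu, Shamai and Verdú [13], who applied it to the non-fading broadcast channel.

**Lemma 4.** *If $h$ is constant or regular, then for all $x,s>0$,*
$$-xG'(x)-\theta(s)G(x)\le sf'(s)-\theta(s)f(s).$$

*Proof.* Rescale $X$ so that $x=1$. Write $\theta=\theta(s)$ and $g(v)=vf'(v)-\theta f(v)$. The definition of $\theta$ gives $g'(s)=0$.

An observation at SNR $z+\delta$ is equivalent to two independent observations at SNRs $z$ and $\delta$. Condition on $Q$ and the first, use the second linearly, and apply Jensen's inequality. This gives $e(z+\delta)\le e(z)/(1+\delta e(z))$, so $1/e(z)-z$ is nondecreasing.

Consequently, for each $z_0>0$ there is a finite $v\ge0$ such that $e_v(z)=v/(1+vz)$ satisfies
$$e\ge e_v\ \text{ on }(0,z_0],\qquad e\le e_v\ \text{ on }[z_0,\infty). \tag{14}$$

If $h$ is constant, take $z_0=h$. The left side of the lemma is $he(h)-\theta\int_0^he\le g(v)$. Direct differentiation shows that $g$ is maximal at $s$.

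If $h$ is regular, the left side is $\int_0^\infty ew$, where
$$w(z)=z\varphi(z)-\theta\Pr(h>z).$$
Likewise $g(v)=\int e_vw$, so
$$g'(v)=\int_0^\infty\frac{w(z)}{(1+sz)^2}\Big(\frac{1+sz}{1+vz}\Big)^2dz .$$
Regularity and $g'(s)=0$ provide a $z_0>0$ with $w\le0$ before $z_0$ and $w\ge0$ after it. By (14), $\int ew\le g(v)$.

The squared ratio in the last display decreases in $z$ when $v>s$, and increases when $v<s$. Comparing it with its value at $z_0$ shows that $g'(v)\le0$ for $v>s$ and $g'(v)\ge0$ for $v<s$. Hence $g(v)\le g(s)$. ∎

Now let $G_i$ be the function $G$ for $Q=Q_i$, and put $u_i=i/m$. The $i$-th mutual information in (2) is $G_{i+1}(\xi(u_i))-G_i(\xi(u_i))$. Summation by parts gives
$$\Lambda=G_{m+1}(\bar x)-\sum_{i=1}^m\int_{u_{i-1}}^{u_i}\frac d{du}\big[uG_i(\xi(u))\big]\,du .$$
The first term is at most $f(\mathbf E|X|^2/\bar x)$. For $u<F(\sigma^2)$ the function $\xi$ is constant, so this range makes a nonpositive contribution.

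On the remaining range, substitute $u=F(x)$. Put $\rho(x)=f(s(x))$. With $s=s(x)$, equations (1) and (3) give
$$\rho'+\frac{sf'(s)}x=\beta,\qquad F'=\frac{\theta(s)F}x. \tag{15}$$
By Lemma 4,
$$-(FG_i)'=\frac Fx\big[-xG_i'-\theta(s)G_i\big]\le\frac Fx\big[sf'(s)-\theta(s)\rho\big]=\beta F-(F\rho)' .$$
The right side does not depend on $i$. Since $\rho(\sigma^2)=0$, its integral over $[\sigma^2,\bar x]$ is $r_\beta(p)-\beta J_\beta(p)-f(p/\bar x)$. ∎

## Appendix D. Proof of Theorem 3

In both parts, let $\beta$ be the maximizer from Lemma 2 for the receiver-only game, and put $r=r_\beta(\mathcal P)$. Then $r\le R$ and $V^{\rm rx}=r-\beta\mathcal J$.

**(I)** With $\chi=h/(1+hs)$, Cauchy–Schwarz gives, for $s>0$,
$$\Big(\frac1{f'}\Big)''=\frac{2\big[(\mathbf E\chi^2)^2-\mathbf E\chi\,\mathbf E\chi^3\big]}{(\mathbf E\chi)^3}<0 .$$
The inequality is strict because $h$ is not constant. Thus
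$$\Phi(x,q)=\Big(\mathbf E\frac h{x+hq}\Big)^{-1}=\frac x{f'(q/x)}$$
is concave and homogeneous of degree one, hence superadditive. It also increases in both arguments.

Let $\tau=f(\zeta)>0$. Under the probability density $f'(s)/\tau$ on $[0,\zeta]$, the mean of $s$ is $B(\tau)/\tau$ and the mean of $1/f'(s)$ is $\zeta/\tau$. The strict form of Jensen's inequality gives
$$d(\tau):=\Phi(\tau,B(\tau))-\zeta>0.$$
Define $D(\tau)=\int_0^\tau d$.

We compare the powers needed for total rate $\tau$ at slope $\beta$. Without feedback, the power is $p(\tau)=q(\sigma^2+\tau/\beta)$, and $p'=\Phi(\sigma^2+\tau/\beta,p)$. With feedback, the allocation in (11) uses $\tilde p(\tau)=\sigma^2\zeta+B(\tau)/\beta$. By superadditivity,
$$\Phi(\sigma^2+\tau/\beta,\tilde p)\ge\frac{\sigma^2}{f'(\zeta)}+\frac{\zeta+d(\tau)}\beta=\tilde p'+\frac{d(\tau)}\beta. \tag{16}$$

Let $\tau_1$ and $\tau_2$ be the inverses of $p$ and $\tilde p$. Both vanish at zero. Wherever $\tau_1>\tau_2$, (16) and the monotonicity of $\Phi$ give $\tau_1'\le\tau_2'$. Hence $\tau_1\le\tau_2$ everywhere, that is, $p\ge\tilde p$.

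Using (16) again, we get $p'\ge\tilde p'+d/\beta$. Integration up to $r$ yields
$$\mathcal P-\sigma^2f^{-1}(r)\ge\frac{B(r)+D(r)}\beta .$$
Together with (11), this gives
$$V^{\rm rx}=r-\beta\mathcal J\le r-\mathcal J\,\frac{B(r)+D(r)}{\mathcal P-\sigma^2f^{-1}(r)}\le V^{\rm all}-\frac{\mathcal J}{\mathcal P}D(r).$$
Finally, $r\ge V^{\rm rx}>0$. Lowering $\sigma^2$ cannot lower $V^{\rm rx}$, since the receiver can add noise.

**(II)** Scale the powers so that $\mathcal J=1$. Corollary 1 gives $V^{\rm all}\ge f(\mathcal P/2)-1\ge f(\mathcal P)-2$.

Define $M$ by $M(f(s))=sf'(s)$. It is increasing, and $M(y)\le\min\{y,1\}$. Fix $y_0=e^{2(A+3)}$.

Let $h=e^{\lambda Z}$ with $Z$ a real standard Gaussian variable, and write $f^{-1}(y_0)=e^{-\lambda z}$. Then $\lambda\,\mathbf E[Z-z]_+\le y_0$, so $z\to\infty$ as $\lambda\to\infty$. Therefore
$$M(y_0)\le\Pr(Z>z-1)+e^{-\lambda}\to0.$$
Fix $\lambda$ with $M(y_0)\le1/2$, and let $\mathcal P\to\infty$.

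If $r\le f(\mathcal P)-A-2$, there is nothing to prove. We may thus assume that $r\to\infty$, uniformly in $\sigma^2$ and $R$. By (15), $\rho(x)\le\beta(x-\sigma^2)$. Integrating (15) with $y=\beta(x-\sigma^2)$, and using $\bar x\ge r/\beta$, we obtain
$$r\le f(\mathcal P\beta/r)+\int_0^r\frac{M(y)}y\,dy\le f(\mathcal P\beta/r)+1+\log r-\tfrac12\log y_0 .$$
This forces $\mathcal P\beta/r\to\infty$. Since $f(s)=\log s+\mathbf E\log h+o(1)$ as $s\to\infty$,
$$V^{\rm rx}=r-\beta\le f(\mathcal P)+(1+\log\beta-\beta)-(A+3)+o(1)\le f(\mathcal P)-A-3+o(1).$$
The claim follows for large $\mathcal P$. ∎

## Appendix E. Proof of Theorem 4

Put $\ell_0=\log\mathcal P$ and $\ell_{k+1}=\log\ell_k$. The constants below do not depend on $\mathcal P$.

### A. The Transmitter

Put $y_l=\ell_{L-l}$ for $0\le l\le L$. In Lemma 1, take $x_l=\sigma^2+y_l$ and $q_l=e^{y_l}$ for $l\ge1$. Then $q_L=\mathcal P$ and $q_{l-1}\le x_l$, so $c_l=y_l-y_{l-1}+O(1)$.

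For a suitable constant $c>0$, the rates $R_l=y_l-y_{l-1}-c$ are below $c_l-1$. The first $l$ packets have total rate at most $y_l$. Hence the packets whose thresholds are exceeded have total rate at most $\|S\|^2/n$. In both scenarios,
$$V_L\ge\ell_0-\ell_L-Lc-\mathcal J.$$

### B. The Jammer

Fix $\varepsilon\in(0,1)$ and $\alpha\in(1-\varepsilon^2,1)$. Suppose that, for some large $\mathcal P$, a code sequence guarantees $\ell_0-(1-\varepsilon)\ell_L$.

Put $z_0=1$ and $z_k=\ell_{L-k}^{\alpha}$ for $1\le k\le L$. Apply Lemma 3 to white Gaussian jamming at the $L+1$ powers $z_k\mathcal J/2$. Pass to a subsequence of frame lengths along which $\Pr(\Pi=\pi)\to\omega_\pi$ for every $\pi$.

Fix $\pi$ with $\omega_\pi>0$, and condition on $\Pi=\pi$. By Lemma 3(c), the entropy of $\Omega_k$ given $\Theta$ is at least $nR(A_k^\pi)-H(\Pi)/\Pr(\Pi=\pi)$. By Lemma 3(b), its entropy given $(O_k,\Theta)$ is $o(n)$. Hence
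$$nR(A_k^\pi)\le I(\Omega_k;Y_k^n\mid K,h^n,\Pi=\pi)+o(n).$$

Under this conditioning the noise law is unchanged, and the input power is at most $\mathcal P/\Pr(\Pi=\pi)$. The average of $\log(1+h_t)$ still converges in mean to $\mathbf E\log(1+h)$. Use the Gaussian capacity bound, the inequality $\log(1+hs)\le\log(1+h)+\log(1+s)$, and Jensen's inequality. They give
$$R(A_k^\pi)\le\mathbf E\log(1+h)+\log\Big(1+\frac{2\mathcal P}{\omega_\pi z_k\mathcal J}\Big).$$
Thus, for a constant $c'\ge0$,
$$\Delta_k^\pi:=\ell_0+\log(1/\omega_\pi)+c'-R(A_k^\pi)\ \ge\ \log z_k\ \ge\ 0. \tag{17}$$

For each $k$, the jammer can afford to use level $k$ with probability $1/z_k$ and level $0$ otherwise. The entropy of $\omega$ is bounded in terms of $L$. Lemma 3(a) and the assumed guarantee therefore give
$$\sum_\pi\omega_\pi\,\Delta_k^\pi/z_k\le(1-\varepsilon)\ell_L+O(1),\qquad 0\le k\le L .$$
So some $\pi$ with $\omega_\pi>0$ satisfies
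$$\Delta_0^\pi+\frac\varepsilon L\sum_{k=1}^L\frac{\Delta_k^\pi}{z_k}\le(1-\varepsilon^2)\ell_L+O(1)<\alpha\ell_L .$$

For this $\pi$ we have $\Delta_0^\pi<\alpha\ell_L=\log z_1$. For $1\le k\le L$,
$$\Delta_k^\pi\le(L/\varepsilon)\,\ell_L\,\ell_{L-k}^\alpha=o(\ell_{L-k}).$$
When $k<L$, this is less than $\alpha\ell_{L-k}=\log z_{k+1}$.

By (17), $\Delta_0^\pi<\Delta_1^\pi<\dots<\Delta_L^\pi$, so $A_0^\pi\supsetneq\dots\supsetneq A_L^\pi$. There are only $L$ packets, so $A_L^\pi$ is empty and $\Delta_L^\pi\ge\ell_0$. This contradicts $\Delta_L^\pi=o(\ell_0)$. ∎
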